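# The Limits of Ranking in Data-Driven Newsvendor Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertsimas and Thiele maximize the average profit over the historical scenarios left once the best fraction $\alpha$ is trimmed, and obtain orders by ranking past demands. We determine how well any rule that sees only the ranked demands of each item can serve this objective, for several items and continuous orders. We show that: (a) their ranking formula is optimal for all data sets if and only if the critical ratios sum to at most one, (b) per unit of margin at stake (unit margin times demand range, summed over items), its worst-case regret over all prices and problem sizes is $\alpha$, while that of the best such rule is exactly $\alpha/(1+2\sqrt{\alpha(1-\alpha)})$, (c) for any given ranked demands and budget, a linear program minimizes the worst-case regret to within three times the largest revenue range of one item, and (d) deciding whether the minimax regret is positive is strongly NP-hard. Without a budget, the constant in (b) is attained by an explicit average of order statistics.

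## 1 Introduction

The data-driven approach of Bertsimas and Thiele [3] values an order by its average profit over the $K$ worst of $N$ historical scenarios, that is, by a sample conditional value-at-risk (CVaR). For one item with critical ratio $q$, the optimal order is the $\lceil qK\rceil$-th smallest demand; Gotoh and Takano [11] give the counterpart for a known distribution. Theorem 4.3(b) of [3] states that this formula, adjusted by a budget multiplier, remains optimal for several items. Such a formula is attractive because each item can then be managed from its own records, even when the records of different items cannot be matched.

The statement does not hold in general, because trimming still couples the items after the budget has been dualized. Suppose that two items cost 1, sell for 4 and have no salvage value, that the observed demands are $(1,0)$ and $(0,1)$, and that $K=1$. The formula orders nothing, whereas one unit of each item earns 2 in both scenarios. The single-item formula and the multi-item linear program of [3] are unaffected. It is known that dependence matters here: Choi, Ruszczyński and Zhao [6] show that it shifts risk-averse orders, and that the risk-neutral order becomes optimal for many independent items. We ask how much of the ranking principle survives when nothing is assumed about dependence.

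Optimization with known marginals has mostly been studied through the worst-case value of the objective, as in Agrawal et al. [1], Dhara et al. [8] and Liu and Liu [13]. In our problem that criterion simply returns the formula of [3], and does not measure the profit forgone. We use minimax regret instead. Perakis and Roels [14] studied this criterion for the risk-neutral newsvendor with partial information. Fiechtner and Blanchet [9] studied it over Wasserstein balls, where they prove NP-hardness and give convex relaxations. Besbes and Mouchtaki [4] and Besbes and Rieger [5] analyze the regret caused by sampling for one item. To our knowledge, the minimax regret of CVaR over all couplings of given marginals has not been characterized. The difficulty is that the chosen order and the benchmark have different worst scenarios, and the coupling controls both.

Our results are the following:

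1. For concave piecewise linear item profits, $m$ linear constraints and a risk-averse rank-weighted mean with $L$ distinct weights, we approximate the worst-case regret by a linear program. The error is at most $L+m$ times the largest profit range of one item, for any number of items and scenarios.

2. We show that the formula of [3] is optimal for all data when the critical ratios sum to at most one. Above this threshold, no rule based on ranked demands guarantees a positive fraction of the optimal trimmed profit.

3. We find the best regret constant of such rules over all prices and problem sizes, with or without a budget. Without a budget, we also find it for each common critical ratio and attain it in closed form. The lower bounds allow randomization and unlimited computation.

4. We show that the minimax regret cannot be estimated within any finite factor in polynomial time, unless P = NP.

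**Structure of the paper:** Section 2 develops the general framework, and Section 3 analyzes the ranking formula. Section 4 gives the best rule and the matching lower bound. Section 5 treats complexity and Section 6 concludes.

## 2 The Regret Framework

We first define the rules under study (Section 2.1) and then decompose their regret by item (Section 2.2).

### 2.1 Ranking Rules

There are $n$ items, each with a list of $N$ observations. Under its $k$-th observation, item $i$ earns $\pi_{ik}(x_i)$, a concave piecewise linear function of its order $x_i\in[0,U_i]$. The feasible set
$$X=\Big\{x:\ 0\le x_i\le U_i,\ \sum_i C_ix_i\le B\Big\},\qquad C_i,B\in\mathbb R^m,$$
is assumed nonempty. The largest profit range of one item is
$$\Delta=\max_{i,k,l}\ \max_{0\le y\le U_i}|\pi_{ik}(y)-\pi_{il}(y)|.$$

Fix weights $w_1\ge\dots\ge w_N\ge0$ that sum to one and take $L$ distinct values. Let $\mathcal W$ be the convex hull of the permutations of $w$. A profit vector $\xi$ with ranked entries $\xi_{(1)}\le\dots\le\xi_{(N)}$ is valued at
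$$T(\xi)=\sum_k w_k\,\xi_{(k)}=\min_{v\in\mathcal W}v\cdot\xi. \tag{1}$$
The function $T$ is concave and nondecreasing, and adding a constant to every entry adds that constant to $T$. The trimmed mean has $w_k=1/K$ for $k\le K<N$, so $L=2$.

An *alignment* is a tuple $\sigma=(\sigma_1,\dots,\sigma_n)$ of permutations. It forms scenario $k$ from observation $\sigma_i(k)$ of each item $i$, and gives the objective
$$V_\sigma(x)=T\Big(\Big(\sum_i\pi_{i\sigma_i(k)}(x_i)\Big)_{k=1}^N\Big).$$
A *ranking rule* chooses $x\in X$ knowing all lists and parameters, but not the alignment. We define the worst-case regret and the minimax regret by
$$R(x)=\max_\sigma\max_{y\in X}\big[V_\sigma(y)-V_\sigma(x)\big],\qquad R^*=\min_{x\in X}R(x). \tag{2}$$
Both are measured on the sample objective, so they contain no sampling error. Since $V_\sigma$ is concave, a random order does no better in expectation than its mean. Lower bounds on $R^*$ therefore apply to randomized rules.

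### 2.2 Decomposition of the Regret

We need a classical balancing argument, which goes back to Hsu [12] and Coffman and Yannakakis [7]. The *range* of a vector is its largest entry minus its smallest.

**Lemma 2.1 (Balancing)** *Given finitely many vectors of equal length and range at most $\Delta$, one can permute the entries of each so that their sum has range at most $\Delta$.*

**Proof:** Add the vectors one at a time, ordering each new vector oppositely to the current sum. For any two positions, the difference in the sum and the difference in the new vector have opposite signs and size at most $\Delta$. Their total therefore has size at most $\Delta$. □

Call a maximal set of indices with equal weight $w_k$ a *block*. Let $\mathcal W_0$ consist of the vectors in $\mathcal W$ that are constant on each block. Define
$$\rho_i(x_i;v,\lambda)=\max_{\sigma_i,\ 0\le y\le U_i}\Big\{\sum_k\big[v_k\pi_{i\sigma_i(k)}(y)-w_k\pi_{i\sigma_i(k)}(x_i)\big]-(\lambda\cdot C_i)\,y\Big\}, \tag{3}$$
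$$\Phi(x)=\min_{v\in\mathcal W_0,\ \lambda\ge0}\Big\{\lambda\cdot B+\sum_i\rho_i(x_i;v,\lambda)\Big\}. \tag{4}$$

**Theorem 2.2 (Decomposition)**

*(a) For every $x\in X$,*
$$\Phi(x)-(L+m)\Delta\ \le\ R(x)\ \le\ \Phi(x).$$

*(b) A minimizer $\hat x$ of $\Phi$ over $X$ is given by a linear program of polynomial size, and $R(\hat x)\le R^*+(L+m)\Delta$.*

**Proof:** (a) Fix $\sigma$ and $y\in X$, and relabel the scenarios so that the profits of $x$ are nondecreasing. Then $V_\sigma(x)=\sum_{i,k}w_k\pi_{i\sigma_i(k)}(x_i)$. For $v\in\mathcal W_0$ and $\lambda\ge0$, Eq. (1) gives
$$V_\sigma(y)\le\sum_{i,k}v_k\pi_{i\sigma_i(k)}(y_i)+\lambda\cdot\Big(B-\sum_iC_iy_i\Big).$$
Subtracting proves the upper bound. We prove the lower bound in three steps.

*Step 1: Duality.* Let $Y_i$ consist of $0$, $U_i$ and the breakpoints of $\pi_{i1},\dots,\pi_{iN}$. The maximum in (3) is attained with $y\in Y_i$. An *option* $\omega$ for item $i$ is a permutation $\sigma_i$ together with an order $y_\omega\in Y_i$. Let $A_{i\omega}\in\mathbb R^N$ be obtained from $(\pi_{i\sigma_i(k)}(y_\omega))_k$ by averaging within each block, and let $P_{i\omega}=\sum_kw_k\pi_{i\sigma_i(k)}(x_i)$. For $v\in\mathcal W_0$,
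$$\rho_i(x_i;v,\lambda)=\max_\omega\big\{v\cdot A_{i\omega}-P_{i\omega}-(\lambda\cdot C_i)y_\omega\big\}.$$

Let $Z$ be the polytope of all $z\ge0$ with $\sum_\omega z_{i\omega}=1$ for each $i$ and $\sum_{i,\omega}z_{i\omega}C_iy_\omega\le B$. It is nonempty because each $x_i$ is a mixture of $0$ and $U_i$. Write $A(z)=\sum z_{i\omega}A_{i\omega}$ and $P(z)=\sum z_{i\omega}P_{i\omega}$. Linear programming duality and the minimax theorem give
$$\Phi(x)=\min_{v\in\mathcal W_0}\max_{z\in Z}\big[v\cdot A(z)-P(z)\big]=\max_{z\in Z}\big[T(A(z))-P(z)\big]. \tag{5}$$
For the last equality, note that averaging a vector $v\in\mathcal W$ within blocks puts it in $\mathcal W_0$ and leaves $v\cdot A(z)$ unchanged.

*Step 2: A sparse solution.* We use the counting argument behind Shapley–Folkman bounds (see [2]). Take a maximizer in (5), and fix the $L-1$ differences between the value of $A(z)$ on the first block and its values on the other blocks. On this slice of $Z$, the objective equals the linear function $A(z)_1-P(z)$ plus a constant. Hence some vertex $z$ of the slice is also a maximizer.

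This vertex has at most $n+m+L-1$ positive coordinates. So at most $m+L-1$ items use more than one option. Call these items *split* and the others *pure*. Set $y_i=\sum_\omega z_{i\omega}y_\omega$, so that $y\in X$.

*Step 3: The alignment.* Give each pure item the permutation of its option. Within each block, rearrange the observations of the pure items by Lemma 2.1. Their total profit under $y$ is then, in each scenario, at least its block average minus $\Delta$. Their values $P_{i\omega}$ do not change, since $w$ is constant on blocks.

Give each split item the permutation of an option that minimizes $P_{i\omega}$. By concavity and the definition of $\Delta$, for all $k$ and $l$,
$$\pi_{il}(y_i)\ge\sum_\omega z_{i\omega}\pi_{il}(y_\omega)\ge\sum_\omega z_{i\omega}(A_{i\omega})_k-\Delta.$$
In the resulting alignment $\sigma$, the order $y$ earns at least $A(z)_k-(L+m)\Delta$ in scenario $k$. Thus $V_\sigma(y)\ge T(A(z))-(L+m)\Delta$. Taking $v=w$ in (1) gives $V_\sigma(x)\le P(z)$. The lower bound now follows from (5).

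(b) For fixed $i$ and $y\in Y_i$, the maximum over $\sigma_i$ in (3) is an assignment problem. Its dual minimizes $\sum_k\psi_k+\sum_l\zeta_l$ subject to
$$\psi_k+\zeta_l\ge v_k\pi_{il}(y)-w_k\pi_{il}(x_i),\qquad\forall k,l.$$
Since $w_k\ge0$ and $\pi_{il}$ is concave, this amounts to one linear constraint in $(\psi,\zeta,v,x_i)$ for each piece of $\pi_{il}$. Also, $v\in\mathcal W$ exactly when $v$ is the image of $w$ under a doubly stochastic matrix. This yields the linear program. By (a), $R(\hat x)\le\Phi(\hat x)\le\Phi(x)\le R(x)+(L+m)\Delta$ for all $x\in X$. □

From now on $T$ is the trimmed mean, with $1\le K<N$. We write
$$a=K/N,\qquad \alpha=1-a,\qquad \delta=\alpha/a.$$
Here $\mathcal W$ is the set of probability vectors with entries at most $1/K$. The members of $\mathcal W_0$ are $v_k=(1-\theta)w_k+\theta/N$ for $0\le\theta\le1/\max(a,\alpha)$. This interval contains $[0,1]$ and lies in $[0,2]$. Let $\pi_i^S$ be the average of $\pi_{ik}$ over $k\in S$, and $\bar\pi_i$ the average over all $k$. Then (3) becomes
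$$\rho_i(x_i;\theta,\lambda)=\max_{|S|=K,\ 0\le y\le U_i}\big\{(1-\theta)\pi_i^S(y)+\theta\bar\pi_i(y)-\pi_i^S(x_i)-(\lambda\cdot C_i)y\big\}. \tag{6}$$
The items thus separate once one scalar $\theta$ is fixed in addition to the budget multiplier.

## 3 The Multi-Item Newsvendor Problem

Item $i$ has selling price $p_i$, cost $c_i$ and salvage price $s_i$, with $p_i>c_i>s_i\ge0$. We multiply its orders and demands by $p_i-s_i$, so that quantities are expressed in money. The notation is:

| Symbol | Meaning |
|---|---|
| $q_i=(p_i-c_i)/(p_i-s_i)$ | the critical ratio, in $(0,1)$ |
| $C_i=c_i/(p_i-s_i)$ | the cost of a rescaled unit |
| $0\le d_{i1}\le\dots\le d_{iN}$ | the ranked, rescaled demands |
| $\Delta_i=d_{iN}-d_{i1}$ | the revenue range |
| $M=\sum_iq_i\Delta_i$ | the margin at stake |
| $\Gamma=\sum_iq_i$ | the sum of the critical ratios |

In the original units, $M$ is the sum over items of $p_i-c_i$ times the demand range. The profit is
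$$\pi_{ik}(x)=q_ix-(x-d_{ik})_+.$$
Ordering above the largest demand never helps, so we take $U_i=d_{iN}$, and then $\Delta=\max_i\Delta_i$. There may be one budget constraint $\sum_iC_ix_i\le B$, with $B\ge0$. Orders are continuous, as in Theorem 4.3(b) of [3]. The error in Theorem 2.2 is $3\Delta$ with a budget and $2\Delta$ without.

The *sorted alignment* is the one in which every $\sigma_i$ is the identity. By (1),
$$V_\sigma(x)\ge\sum_iT\big((\pi_{ik}(x_i))_k\big), \tag{7}$$
with equality for the sorted alignment. The *rank order* $x^R$ maximizes the right side of (7) over $X$, so it also maximizes $\min_\sigma V_\sigma$. This is the order described in [3]. Without a budget, $x_i^R=d_{i,\lceil q_iK\rceil}$.

**Theorem 3.1 (When ranking is optimal)**

*(a) With or without a budget,*
$$R(x^R)\le\min\big\{\alpha,\ (1-1/\Gamma)_+\big\}\,M.$$
*In particular, if $\Gamma\le1$, then $x^R$ is optimal for every data set.*

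*(b) Let $\Gamma>1$ and $N>K+n$, with no budget. There are lists with demands in $\{0,1\}$ for which every nonzero order has negative value under one alignment, while some order has positive value under another. Hence no ranking rule guarantees a positive fraction of the optimal value.*

**Proof:** (a) Let $\lambda$ be an optimal budget multiplier in the problem defining $x^R$. Without a budget, omit all terms in $\lambda$. Put $r_i=(q_i-\lambda C_i)_+$. Distribute a mass $r_i$ over the ranks $l=1,2,\dots$ in turn, with at most $1/K$ on each. Call the resulting weights $\mu_{il}$, and let $E_i=\sum_l\mu_{il}d_{il}$.

The order $x_i=d_{i,\lceil r_iK\rceil}$, or $x_i=0$ if $r_i=0$, satisfies $T((\pi_{ik}(x_i))_k)-\lambda C_ix_i=E_i$. Strong duality and (7) therefore give $V_\sigma(x^R)\ge\lambda B+\sum_iE_i$.

Suppose that $\eta\in[0,1]$ and that some $v\in\mathcal W$ satisfies $v_k\ge\eta\,\mu_{i\sigma_i(k)}$ for all $i,k$. Then for $y\in X$,
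$$V_\sigma(y)\le\sum_i\Big[q_iy_i-\eta\sum_l\mu_{il}(y_i-d_{il})\Big]\le\lambda B+\sum_i\big[(1-\eta)r_iy_i+\eta E_i\big],$$
where we used $q_i-r_i\le\lambda C_i$. Since $E_i\ge r_id_{i1}$,
$$V_\sigma(y)-V_\sigma(x^R)\le(1-\eta)\sum_ir_i(y_i-d_{i1})\le(1-\eta)M. \tag{8}$$

The uniform vector $v$ allows $\eta=a$. For $\eta=\min(1,1/\Gamma)$, the numbers $\max_i\eta\mu_{i\sigma_i(k)}$ are at most $1/K$ and sum to at most one. They can be raised to a member of $\mathcal W$, so this value of $\eta$ is allowed as well.

(b) Give item $i$ exactly $k_i=\lfloor q_iK\rfloor+1\le K$ zeros. In the sorted alignment, $V_\sigma(x)=\sum_ix_i(q_i-k_i/K)<0$ for $x\ne0$.

Next, place the zeros of successive items consecutively around a cycle of $N$ scenarios, and order one unit of everything. If $\sum_ik_i\le N$, no scenario has two zeros, so the value is at least $\Gamma-1>0$. Otherwise every scenario has a zero. Any $K$ scenarios then contain at most $\sum_ik_i-(N-K)<\Gamma K$ zeros, and the value is again positive. □

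When most scenarios are trimmed, we can compute exactly how the regret grows past the threshold.

**Theorem 3.2 (Heavy trimming)** *Let all items have critical ratio $q>1/n$, with $N\ge nK$ and no budget. The largest value of $R^*$ over lists with all $\Delta_i\le1$ is*
$$\frac{n(1-q)(nq-1)}{n-1}.$$

**Proof:** Take demands in $\{0,1\}$ with $K$ zeros per item, and let $\bar x$ be the average order. The regret is $n(1-q)\bar x$ in the sorted alignment. It is at least $(nq-1)(1-\bar x)$ when the zeros of different items lie in different scenarios. The larger of these two numbers is at least the stated value.

Conversely, for any lists, Eq. (8) with $\eta=1/(nq)$ gives $V_\sigma(y)-V_\sigma(x^R)\le(q-1/n)\sum_i(y_i-d_{i1})$. Each profit has slope at least $q-1$, so $V_\sigma(y)-V_\sigma(U)\le(1-q)\sum_i(U_i-y_i)$. Let $x=(1-t)x^R+tU$ with $t=(nq-1)/(n-1)$. Since $(1-t)(q-1/n)=t(1-q)$, concavity yields $R(x)\le t(1-q)\sum_i\Delta_i$. □

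## 4 The Best Ranking Rule

We now improve on the bound $\alpha M$ (Section 4.1) and show that the improvement is the largest possible (Section 4.2). It is measured by
$$G(\alpha,q)=1+\min\Big\{\frac{\alpha q}{e}+\frac{ae}{f}:\ 0<e\le1-q,\ \ 0<f\le q,\ \ e+f\le\delta\Big\}. \tag{9}$$
The minimum is attained, with $f=\min(q,\delta-e)$. The constraint $f\le q$ and the inequality of arithmetic and geometric means give
$$G(\alpha,q)\ge G_0(\alpha):=1+2\sqrt{\alpha(1-\alpha)}. \tag{10}$$
Equality holds when $q(1+\sqrt\delta)\le\min(1,\delta)$, at $e=q\sqrt\delta$ and $f=q$.

### 4.1 An Average of Order Statistics

Consider one item and drop its index. Fix $\theta\in(0,1]$. For $1\le k<qK$, let $\varphi_k=1$. For $qK\le k<N$, let
$$e_k=\min(k/K,1)-q,\qquad f_k=\min(q,\delta-e_k),\qquad \varphi_k=\Big(1-\theta-\frac{\theta ae_k}{f_k}\Big)_+,$$
with $\varphi_k=0$ if $f_k\le0$. The proposed order is
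$$x^\theta=d_1+\sum_{k=1}^{N-1}\varphi_k\,(d_{k+1}-d_k). \tag{11}$$
The $\varphi_k$ are nonincreasing and lie in $[0,1]$, so $x^\theta$ is a weighted average of the ranked demands. The choice $\theta=1$ gives the rank order.

**Lemma 4.1 (One item)** *If $1/G(\alpha,q)\le\theta\le1$, then $\rho(x^\theta;\theta,0)\le\theta\alpha q\,(d_N-d_1)$.*

**Proof:** For a probability vector $\mu$ on the ranks with partial sums $F_k=\mu_1+\dots+\mu_k$,
$$\sum_l\mu_l\pi_l(d_j)=qd_1+\sum_{k<j}(q-F_k)(d_{k+1}-d_k). \tag{12}$$
Fix $S$ in (6) and let $b_k=|S\cap\{1,\dots,k\}|/K$. The benchmark $y$ is evaluated with $F_k=\theta k/N+(1-\theta)b_k$, and its best value is attained at some $d_j$. The order $x^\theta$ is evaluated with $F_k=b_k$. It is the mean of $d_J$ for a random rank $J$ with $\Pr(J>k)=\varphi_k$.

By (12) and concavity, the expression in (6) is at most $\sum_kh_k(d_{k+1}-d_k)$, where
$$h_k=\big(q-\theta k/N-(1-\theta)b_k\big)_++\varphi_k(b_k-q).$$
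It remains to show that $h_k\le\theta\alpha q$.

If $k<qK$, then $b_k\le k/K<q$ and $ab_k\le k/N<q$. Hence $h_k=\theta(b_k-k/N)\le\theta\alpha b_k\le\theta\alpha q$.

Now let $k\ge qK$, and drop the index $k$ from $b,e,f,\varphi$. The set $S$ contains $K$ ranks and omits $\delta K$ of them, so
$$q-f\le b\le q+e,\qquad k/N\ge a(q+e).$$
There are two cases.

(i) The positive part in $h_k$ vanishes. Then $h_k\le\varphi e$, and we may assume $\varphi>0$ and $e>0$. The pair $(e,f)$ is feasible in (9), so $1/\theta\le1+\alpha q/e+ae/f$. This rearranges to $\varphi e\le\theta\alpha q$.

(ii) The positive part does not vanish. Then
$$h_k\le\theta\alpha q-\theta ae+(1-\theta-\varphi)(q-b).$$
If $f>0$, then $0\le1-\theta-\varphi\le\theta ae/f$, so the last term is at most $\theta ae$. If $f\le0$, the last term is at most zero. □

**Theorem 4.2 (Improved rule)**

*(a) Without a budget, let $g=\min_iG(\alpha,q_i)$ and use (11) with $\theta=1/g$ for every item. The resulting order has $R(x)\le\alpha M/g$.*

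*(b) With any budget, the order $\hat x$ of Theorem 2.2 has $R(\hat x)\le\alpha M/G_0(\alpha)$.*

**Proof:** (a) Sum Lemma 4.1 over the items and use $R\le\Phi$.

(b) Let $\theta=1/G_0(\alpha)$. Write $\rho_i^r(x_i)$ for $\rho_i(x_i;\theta,0)$ with $q_i$ replaced by $r$. By (6),
$$\rho_i(x_i;\theta,\lambda)=\rho_i^{\,q_i-\lambda C_i}(x_i)-\lambda C_ix_i.$$
Let $X_\lambda$ be the set of $x\in\prod_i[0,U_i]$ with $\rho_i^{\,q_i-\lambda C_i}(x_i)\le\theta\alpha q_i\Delta_i$ for all $i$. It is nonempty: use Lemma 4.1 and (10) when $q_i>\lambda C_i$, and $x_i=0$ otherwise. It is convex, has a closed graph in $\lambda$, and contains $0$ for large $\lambda$.

Consider the set of $\lambda\ge0$ for which $X_\lambda$ meets $\{C\cdot x\le B\}$, and the set for which it meets $\{C\cdot x\ge B\}$. Both are closed, they cover $[0,\infty)$, and the first is nonempty. So either the first contains $0$, or the two intersect. In the latter case, convexity gives a point of $X_\lambda$ with $C\cdot x=B$.

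In both cases there is a feasible $x\in X_\lambda$ with $\lambda(B-C\cdot x)=0$. Therefore $R(\hat x)\le\Phi(\hat x)\le\Phi(x)\le\theta\alpha M$. □

**Comparison with single-item analyses:** Treating each gap between consecutive demands as a two-point problem follows the idea of Besbes and Mouchtaki [4]. Here it becomes possible only after Theorem 2.2 has separated the items. Besbes and Rieger [5] also average order statistics, in order to damp sampling noise, over a window that is a vanishing fraction of the sample. The average in (11) hedges against unknown dependence, and its window remains a fixed fraction of the sample as $N$ grows.

### 4.2 Lower Bounds

**Theorem 4.3 (Limits of ranking)** *Let all items have critical ratio $q$, with $K\ge1/q$ and no budget. Each statement below holds for suitable lists with demands in $\{0,1\}$, so that $M\le nq$. The implied constants are absolute.*

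*(a) $R^*\ge n\alpha q/G(\alpha,q)-O(1+n/K)$.*

*(b) $R(x^R)\ge n\alpha q-O(1+n/K)$.*

*(c) If $q\le\min(1,\delta)/3$ and a rank $j$ is fixed in advance, the order $x_i=d_{ij}$ has $R(x)\ge n\alpha q-O(1+n/K)$.*

**Proof:** Consider a list with $k<N$ zeros. The fraction $b$ of zeros in $S$ can be as large as $\min(k/K,1)$ and as small as $(k/K-\delta)_+$. For either value and $x,y\in[0,1]$, Eq. (6) gives
$$\rho(x;\theta,0)\ge y\big(q-\theta k/N-(1-\theta)b\big)-x(q-b). \tag{13}$$

(a) Let $(e,f)$ attain (9). Put $b^+=q+e$ and $b^-=q-f=(b^+-\delta)_+$, and note that $b^-\le ab^+$. We use two types of list.

Type I has $k=\lfloor qK\rfloor$ zeros. Take $b=k/K\le q$ and $y=1$ in (13). For every $x\in[0,1]$,
$$\rho(x;\theta,0)\ge\theta\alpha b\ge\ell_1(\theta)-O(1/K),\qquad \ell_1(\theta)=\theta\alpha q.$$

Type II has $k=\lfloor b^+K\rfloor$ zeros. Apply (13) once with the largest $b$ and $y=0$, and once with the smallest $b$ and $y=1$. Average the two inequalities with weights $f/(e+f)$ and $e/(e+f)$. The terms in $x$ cancel up to $O(1/K)$, which leaves
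$$\rho(x;\theta,0)\ge\ell_2(\theta)-O(1/K),\qquad \ell_2(\theta)=\frac{e}{e+f}\big(f-\theta(ab^+-b^-)\big).$$

Write $G=G(\alpha,q)$. We have $ab^+-b^-=ae+f-\alpha q$ and $fG=f+\alpha qf/e+ae$. It follows that
$$\ell_1(1/G)=\ell_2(1/G)=\alpha q/G.$$
The slope of $\ell_1$ is positive and that of $\ell_2$ is nonpositive. So for some $\tau\in[0,1]$, the function $\tau\ell_1+(1-\tau)\ell_2$ equals $\alpha q/G$ for all $\theta$.

Take $\lfloor\tau n\rfloor$ lists of type I and the rest of type II. All the estimates are uniform in $x$ and in $\theta\in[0,2]$. Hence $\Phi(x)\ge n\alpha q/G-O(1+n/K)$ for every $x$, and Theorem 2.2 gives $R(x)\ge\Phi(x)-2$.

(b) Give every list $k=\lceil qK\rceil$ zeros, so that $x^R=0$. By Lemma 2.1, there is an alignment in which one unit of each item earns at least $n(q-k/N)-1\ge n\alpha q-n/N-1$ in every scenario.

(c) If $j-1\ge2qK$, give every list $j-1$ zeros. The rule orders one unit of each item, and its value in the sorted alignment is at most $-nq$.

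Otherwise $j<3qK\le\min(K,N-K)$. A list with $j-1$ zeros receives $x=1$, and (13) with $b=(j-1)/K$ and $y=1$ gives $\rho\ge\theta\alpha(j-1)/K$. A list with $j$ zeros receives $x=0$, and (13) with $b=0$ and $y=1$ gives $\rho\ge q-\theta aj/K$. Mix the two kinds in proportions $a$ and $\alpha$, up to rounding. The average bound is $\alpha q-\theta a\alpha/K$, and Theorem 2.2 completes the proof. □

**Corollary 4.4 (Exact constants)** *Fix a rational $\alpha\in(0,1)$. The smallest $\gamma$ for which some ranking rule guarantees regret at most $\gamma M$, for all prices, data and problem sizes with trimmed fraction $\alpha$, is*
$$\gamma=\frac{\alpha}{1+2\sqrt{\alpha(1-\alpha)}},$$
*whether or not a budget is allowed. For a common critical ratio $q$ and no budget, it is $\alpha/G(\alpha,q)$. For the rank order, it is $\alpha$ in both cases.*

**Proof:** Theorems 3.1 and 4.2 give the upper bounds. For the lower bounds, let $n,K\to\infty$ in Theorem 4.3. For the first claim, choose $q$ small enough for equality in (10). □

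**Remarks:**

- Using $f\le\delta-e$ in (9) gives $G(\alpha,q)\ge\alpha+a(1+\sqrt q)^2$. Equality holds when $e=\delta\sqrt q/(1+\sqrt q)$ and $f=\delta/(1+\sqrt q)$ are feasible, which is the case for small $\alpha$ at any fixed $q$.

- The experiments of [3] use $p=14$, $c=10$, $s=7$ as a base case, so $q=4/7$. At $\alpha=0.1$, the rank order can lose 10% of the margin at stake. The order (11) loses at most about 3.5%, and no ranking rule has a better guarantee for all problem sizes.

- By Theorem 4.3(c), no other rank chosen from the prices and the trimming level alone improves the constant $\alpha$ over all prices.

## 5 Computational Complexity

Theorem 2.2 estimates $R^*$ with an additive error. The next result rules out an efficient multiplicative estimate.

**Theorem 5.1 (Hardness)** *Deciding whether $R^*>0$ is strongly NP-hard, even with a common critical ratio, no budget and $N=K+2$. Unless P = NP, no polynomial-time algorithm estimates $R^*$ within any finite factor.*

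**Proof:** We reduce from 3-Partition, which is strongly NP-complete [10]. Its input consists of integers $u_1,\dots,u_{3K}\in(H/4,H/2)$ with sum $KH$, where $H$ is an integer and $K\ge2$. The question is whether they can be split into $K$ groups of sum $H$.

Let $N=K+2$ and let all critical ratios be $1/K$. Item $i\ge1$ has demand $0$ once and $u_i$ otherwise. Item $0$ has demand $0$ once, $H-\frac12$ once, and $H$ otherwise. Then $KV_\sigma(x)$ equals $\sum_ix_i$ minus the sum of the $K$ largest scenario totals of leftover stock.

Raising $x_i$ toward $u_i$, or $x_0$ toward $H-\frac12$, adds leftover stock in only one scenario, and so never lowers $V_\sigma$. We may therefore restrict both the order and the benchmark to $x_i=u_i$ and $x_0=H-\frac12+t$, with $0\le t\le\frac12$.

Suppose that there is no partition. Fix any alignment and take $t=0$. The scenario in which item $0$ has no demand has leftover stock at least $H-\frac12$. The other totals are integers, and fewer than $K$ of them reach $H$. So this scenario belongs to some set of $K$ worst scenarios. The average profit over this set does not increase with $t$, and it bounds $V_\sigma$ from above, with equality at $t=0$. Hence $t=0$ is optimal for every alignment, and $R^*=0$.

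Suppose that there is a partition. Align the zeros of each group with a separate observation $H$ of item $0$. Then $KV_\sigma=H-\frac12+t$. If instead all zeros are placed in one scenario, then $KV_\sigma=-t$. Every order therefore has regret at least $\max(t,\frac12-t)/K\ge1/(4K)$. □

## 6 Conclusions

We have determined how far the ranking formula of [3] extends to several items. It is exact for all data precisely when the critical ratios sum to at most one. Over all prices and problem sizes, its worst-case regret can be reduced by the factor $1+2\sqrt{\alpha(1-\alpha)}$, and any further reduction requires knowing which demands occurred together. For given lists, one scalar besides the budget multiplier restores separability, up to an error that does not grow with the number of items. We leave open the exact worst case for a fixed number of items outside the regime of Theorem 3.2, and whether the error in Theorem 2.2 must grow with $L$.

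## References

[1] Agrawal, S., Ding, Y., Saberi, A., Ye, Y. (2012): Price of correlations in stochastic optimization. *Operations Research,* 60(1):150-162.

[2] Aubin, J.-P., Ekeland, I. (1976): Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research,* 1(3):225-245.

[3] Bertsimas, D., Thiele, A. (2005): A data-driven approach to newsvendor problems. Working paper, Massachusetts Institute of Technology.

[4] Besbes, O., Mouchtaki, O. (2023): How big should your data really be? Data-driven newsvendor: Learning one sample at a time. *Management Science,* 69(10):5848-5865.

[5] Besbes, O., Rieger, A. (2026): Beyond expected profit: How risk aversion alters learning in the data-driven newsvendor. arXiv:2611.04310.

[6] Choi, S., Ruszczyński, A., Zhao, Y. (2011): A multiproduct risk-averse newsvendor with law-invariant coherent measures of risk. *Operations Research,* 59(2):346-364.

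[7] Coffman, E.G., Yannakakis, M. (1984): Permuting elements within columns of a matrix in order to minimize maximum row sum. *Mathematics of Operations Research,* 9(3):384-390.

[8] Dhara, A., Das, B., Natarajan, K. (2017): Worst-case expected shortfall with univariate and bivariate marginals. arXiv:1701.04167.

[9] Fiechtner, L.-B., Blanchet, J. (2025): Wasserstein distributionally robust regret optimization. arXiv:2504.10796.

[10] Garey, M.R., Johnson, D.S. (1979): *Computers and Intractability,* Freeman.

[11] Gotoh, J., Takano, Y. (2007): Newsvendor solutions via conditional value-at-risk minimization. *European Journal of Operational Research,* 179(1):80-96.

[12] Hsu, W.-L. (1984): Approximation algorithms for the assembly line crew scheduling problem. *Mathematics of Operations Research,* 9(3):376-383.

[13] Liu, P., Liu, Y. (2026): Portfolio diversification and concentration under dependence uncertainty: A majorization approach. arXiv:2609.04496.

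[14] Perakis, G., Roels, G. (2008): Regret in the newsvendor model with partial information. *Operations Research,* 56(1):188-203.
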